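\documentclass[10pt,reqno,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bB}{\mathbb B}
\newcommand{\bS}{\mathbb S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mP}{\mathcal P}
\newcommand{\mU}{\mathcal U}
\newcommand{\mW}{\mathcal W}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sgn}

\title{Mean-field optimal control of a herd with common noise:\\
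a short proof of $\Gamma$-convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of La Scala's $\Gamma$-convergence theorem for a herd of $N$ diffusions, subject to idiosyncratic and common noise and steered by finitely many herders. The hypotheses are the original ones: Lipschitz coefficients, i.i.d.\ square-integrable initial positions, uniformly bounded and Lipschitz controls of product form adapted to the common noise, and uniformly continuous costs, convex in the time-dependent factor of the control.

One contraction estimate in $L^2$ gives well-posedness, stability in the control and, with an elementary law of large numbers, the mean-field limit. The cost functionals converge uniformly over all controls, so the optimal values converge without any compactness argument.

These values are minima for deterministic controls, under convexity and compactness assumptions. We show that in general they need not be attained, so the minima in the original statement must be read as infima.

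\tableofcontents

\section{Introduction}

\emph{The model.}
A herd $X^N_1,\dots,X^N_N$ and $M$ herders $Y^N=(Y^N_1,\dots,Y^N_M)$ move in $\R^d$ according to
\begin{align}
dX^N_n&=b(X^N_n,\Theta^N)\,dt+\sigma^i(t,X^N_n,\Theta^N)\,dW_n+\sigma^c(t,X^N_n,\Theta^N)\,dW^c,
& X^N_n(0)&=\xi_n,\label{eq:X}\\
dY^N&=\big[f(\Theta^N)+u(t,\Theta^N)\big]\,dt,
& Y^N(0)&=y^0.\label{eq:Y}
\end{align}
Here $\Theta^N=(Y^N,\mu^N)$, and $\mu^N=\frac1N\sum_{n\le N}\delta_{X^N_n}$ is the empirical measure of the herd. The Brownian motion $W_n$ acts on one individual and $W^c$ acts on all of them. For $\theta=(y,\nu)$ the drifts are
\[
b(x,\theta)=H_1*\nu(x)+\frac1M\sum_{j=1}^MK_1(y_j-x),\qquad
f_m(\theta)=K_2*\nu(y_m)+\frac1M\sum_{j=1}^MH_2(y_m-y_j).
\]
The herders choose a possibly random control $a=(h,g)$, which acts through $u_m(t,\theta)=h_m(t)g_m(\theta)$. Write $\Theta^{N,a}$ for the resulting state. The cost is $\mF_N(a)=J(a,\Theta^{N,a})$, where
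\begin{equation}\label{eq:J}
J(a,\Theta)=\E\Big[\int_0^T\big\{\Psi_\rho\big(h(t),g(\Theta(t))\big)+\Psi_\tau(t,\Theta(t))\big\}\,dt+\Psi_\varepsilon(\Theta(T))\Big].
\end{equation}

\medskip
\emph{The limit problem.}
Averaging over a large herd removes the individual noises and leaves the common one. The mean-field system is therefore \eqref{eq:X}--\eqref{eq:Y} with $N=\infty$ and
\[
\mu^\infty(t)=\Law\big(X^\infty_1(t)\mid W^c\big).
\]
Its cost is $\mF=\mF_\infty$. When $\sigma^c=0$ and the control is deterministic, $\mu^\infty(t)$ is an ordinary law.

\medskip
\emph{Aim, strategy and plan of the paper.}
The main theorem of La Scala \cite[Theorem 6.10]{LS} states that $\mF_N$ $\Gamma$-converges to $\mF$ and that the optimal values converge. We prove it as Theorem \ref{thm:main}, under Assumptions \ref{ass:dyn} and \ref{ass:cost}.

We realize all the systems, for $N\le\infty$ and every control, as fixed points of $\frac12$-contractions of one Banach space (Section \ref{sec:wp}). The distance from any trial point to such a fixed point is at most twice the amount by which the contraction moves the trial point. Three trial points suffice:
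\begin{itemize}
\item zero gives a moment bound;
\item the mean-field solution gives the mean-field limit, uniformly in the control (Section \ref{sec:mf});
\item the solution for another control gives stability, hence lower semicontinuity of the cost (Section \ref{sec:oc}).
\end{itemize}
Thus $\mF_N$ converges uniformly to a lower semicontinuous functional, and the theorem follows. Section \ref{sec:compl} contains counterexamples and a complement, none of which is used in the proof.

\medskip
\emph{Comparison with earlier proofs, and two points about the statement.}
The proof in \cite{LS} extends that of Ascione, Castorina and Solombrino \cite{ACS} for additive noise. It uses a fixed point for the particles, two nested fixed points for the limit, a Gr\"onwall argument for the mean-field limit, two more for stability in the control, and a variant in which $N$ and the control vary together. Convergence of the values is then deduced by extracting a limit of minimizers. The later paper \cite{Z}, on a related model with noisy leaders, also treats well-posedness, the mean-field limit and stability separately, and passes to minimizers by compactness.

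Here Lemma \ref{lem:contr} replaces all these estimates, and convergence of the values needs no minimizers. We estimate at fixed times in $L^2$, so It\^o's isometry is the only stochastic estimate required. The proof uses neither the Burkholder--Davis--Gundy inequality nor the theorem of Fournier and Guillin \cite{FG}.

Two points in the statement need care. First, controls are adapted to the common noise. This is stipulated in the introduction of \cite{LS}, although the formal assumptions there mention only the ambient filtration. Without it the theorem is false (Example \ref{ex:adapted}).

Second, \cite{LS} writes the optimal values as minima. Its existence argument takes an almost surely convergent subsequence of random controls, but the subsequence supplied by compactness depends on the sample point. In fact minima can fail to exist, even for a convex control set (Example \ref{ex:convex} and Proposition \ref{prop:nomin}). We prove that the infima converge, which is the original assertion whenever the minima exist. We also prove existence for deterministic controls under convexity and compactness assumptions.

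\medskip
\emph{Questions not treated.}
The argument relies on Lipschitz coefficients and does not cover singular kernels. It would also be useful to find conditions on this model under which an optimal control adapted to the common noise exists.

\medskip
\emph{Related literature and sources of the ideas.}
The $\Gamma$-limit approach to control through a few leaders is due to Fornasier, Piccoli and Rossi \cite{FPR}; see also \cite{AMS} for additive noise. A limit theory with common noise, in which every particle is controlled, is developed in \cite{DPT}.

The devices that we combine are known. Driving the particles and their limits by the same noises is the coupling of McKean and Sznitman \cite{Sz}. Viewing the mean-field limit as continuous dependence of a fixed point on a parameter goes back to Tanaka \cite{Ta}, and is developed by Coghi, Deuschel, Friz and Maurelli \cite{CDFM} for additive noise. Their parameter is the law of the input. Ours is the rule that forms a measure from the particles, together with the control, which allows multiplicative noise. Comparison of optimal values through estimates uniform in the control appears in \cite[Chapter 6]{CD} and \cite{MP}. The weighted norm is Bielecki's, and the splitting of the control error in Lemma \ref{lem:lsc} follows \cite[Theorem 3.3]{ACS}. Lemma \ref{lem:lln} is the classical bracketing argument \cite[Section 2.4]{VW}. The passage from uniform convergence to $\Gamma$-convergence is standard \cite[Chapter 5]{DM}.

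\section{Preliminaries}

\subsection{Wasserstein distance and empirical measures}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\la\nu,\varphi\ra=\int\varphi\,d\nu$. Let $\mP_q$ be the set of probability measures on $\R^d$ with $M_q(\nu):=\la\nu,|\cdot|^q\ra^{1/q}<\infty$, with the Wasserstein distance $\mW_q$. By Kantorovich--Rubinstein duality, $\mW_1(\nu,\nu')$ is the supremum of $\la\nu-\nu',\varphi\ra$ over the set $\mathcal L$ of $1$-Lipschitz functions vanishing at $0$.

\begin{lemma}\label{lem:lln}
There are numbers $\kappa_N\to0$, depending only on $N$ and $d$, such that the empirical measure $\nu_N$ of $N$ independent samples from any $\nu\in\mP_2$ satisfies
$\|\mW_1(\nu_N,\nu)\|_2\le\kappa_NM_2(\nu)$.
\end{lemma}

\begin{proof}
By dilation we may assume $M_2(\nu)=1$. Fix $\eta>0$. By the Arzel\`a--Ascoli theorem there are $\varphi_1,\dots,\varphi_k\in\mathcal L$, with $k=k(\eta,d)$, such that every $\varphi\in\mathcal L$ is within $\eta$ of some $\varphi_j$ on $\{|x|\le1/\eta\}$. Then, on all of $\R^d$,
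\[
|\varphi-\varphi_j|\le\beta:=\eta+2|x|\mathbf 1_{\{|x|>1/\eta\}},\qquad\text{and}\qquad\la\nu,\beta\ra\le3\eta .
\]
Hence $\la\nu_N-\nu,\varphi\ra\le\la\nu_N-\nu,\varphi_j+\beta\ra+2\la\nu,\beta\ra$, and so
\[
\mW_1(\nu_N,\nu)\le\sum_{j\le k}|\la\nu_N-\nu,\varphi_j+\beta\ra|+6\eta .
\]
Each $\varphi_j+\beta$ has standard deviation at most $3$ under $\nu$. The right side therefore has $L^2$ norm at most $3kN^{-1/2}+6\eta$. Let $\kappa_N$ be the infimum of this bound over $\eta$.
\end{proof}

\subsection{Assumptions on the dynamics and the controls}

Fix $T>0$ and $d,M,\ell\in\N$. The state space is $\bS=(\R^d)^M\times\mP_1$, with base point $\theta_0=(0,\delta_0)$ and distance $D((y,\nu),(y',\nu'))=|y-y'|+\mW_1(\nu,\nu')$. For $\bS$-valued processes put
\[
\Delta(\Theta,\Theta')=\sup_{t\le T}\|D(\Theta(t),\Theta'(t))\|_2 .
\]

\begin{ass}\label{ass:dyn}
$(i)$ (Data) On a probability space with a complete filtration $(\mathscr F_t)$, the processes $W^c,W_1,W_2,\dots$ are independent adapted $d$-dimensional Brownian motions, whose increments after time $t$ are jointly independent of $\mathscr F_t$. The $\xi_n$ are i.i.d., $\mathscr F_0$-measurable and square-integrable, and $y^0$ is deterministic. We write $(\mathscr C_t)$ for the completed filtration of $W^c$.

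\smallskip
$(ii)$ (Coefficients) The kernels $H_1,H_2,K_1,K_2\colon\R^d\to\R^d$ are Lipschitz. The maps $\sigma^i,\sigma^c\colon[0,T]\times\R^d\times\bS\to\R^{d\times d}$ are continuous, and Lipschitz in $(x,\theta)$ uniformly in $t$.

\smallskip
$(iii)$ (Controls) The set $\mU\subset\R^{d\times\ell}$ is compact, and $\mG$ is a set of maps $\bS\to\R^\ell$ with a common bound and a common Lipschitz constant. A \emph{control} $a=(h,g)$ consists of a measurable $\mU^M$-valued process $h$ and a random element $g$ of $\mG^M$ (each $g(\theta)$ is measurable). We require that $u(\cdot,\theta)=(h_m(\cdot)g_m(\theta))_{m\le M}$ be $(\mathscr C_t)$-progressively measurable for every $\theta$. We abbreviate $u=hg$.
\end{ass}

Put $\sigma=(\sigma^i,\sigma^c)$ and $B_n=(W_n,W^c)$. By duality, convolution with a Lipschitz kernel is Lipschitz in the measure. So there is a constant $K$, \emph{independent of the control}, such that $b$, $\sigma$ and $f+u$ are $K$-Lipschitz for the distance $|x-x'|+D(\theta,\theta')$ and bounded by $K$ at $(x,\theta)=(0,\theta_0)$.

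\section{Well-posedness: one contraction for all the systems}\label{sec:wp}

Fix $\gamma>0$ with $K\big(2/\gamma+1/\sqrt{2\gamma}\big)\le\frac14$. Let $\bB$ be the Banach space of families $Z=(Y,X_1,X_2,\dots)$ of adapted, $L^2$-continuous processes, with values in $(\R^d)^M$ and $\R^d$ respectively, such that
\[
\|Z\|:=\sup_{t\le T}e^{-\gamma t}\Big(\|Y(t)\|_2+\sup_n\|X_n(t)\|_2\Big)<\infty .
\]
A \emph{flow} is an adapted $\mP_1$-valued process that is square-integrable and $L^2$-continuous for $\mW_1$. For flows set $d_\gamma(\nu,\nu')=\sup_te^{-\gamma t}\|\mW_1(\nu(t),\nu'(t))\|_2$. We always use progressively measurable modifications of these processes.

Define
\[
m_NZ(t)=\frac1N\sum_{n\le N}\delta_{X_n(t)}\quad(N<\infty),\qquad m_\infty Z(t)=\Law(X_1(t)\mid W^c).
\]
The latter is $\mathscr C_t$-measurable, since the later increments of $W^c$ are independent of $\mathscr F_t$. The distance $\mW_1(m_NZ(t),m_NZ'(s))$ is at most $\frac1N\sum_{n\le N}|X_n(t)-X_n'(s)|$ if $N<\infty$, and at most $\E[|X_1(t)-X_1'(s)|\mid W^c]$ if $N=\infty$. In both cases $m_NZ$ is a flow, and
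\begin{equation}\label{eq:m}
\|Y(t)-Y'(t)\|_2+\|\mW_1(m_NZ(t),m_NZ'(t))\|_2\le e^{\gamma t}\|Z-Z'\| .
\end{equation}

Given a control $a$, an element $Z\in\bB$ and a flow $\nu$, let $\Phi_a(Z,\nu)$ have the components
\[
y^0+\int_0^t(f+u)(s,Y,\nu)\,ds,\qquad
\xi_n+\int_0^tb(X_n,Y,\nu)\,ds+\int_0^t\sigma(s,X_n,Y,\nu)\,dB_n\quad(n\ge1).
\]
It belongs to $\bB$ because the coefficients grow at most linearly.

\begin{lemma}\label{lem:contr}
Under Assumptions \ref{ass:dyn}, for every control $a$,
\begin{equation}\label{eq:lip}
\|\Phi_a(Z,\nu)-\Phi_a(Z',\nu')\|\le\tfrac14\big(\|Z-Z'\|+d_\gamma(\nu,\nu')\big).
\end{equation}
For every $N\le\infty$ the map $Z\mapsto\Phi_a(Z,m_NZ)$ has a unique fixed point $Z^{N,a}$, and
\begin{equation}\label{eq:key}
\|Z^{N,a}-Z\|\le2\,\|\Phi_a(Z,m_NZ)-Z\|\qquad\text{for all }Z\in\bB .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\|Z-Z'\|+d_\gamma(\nu,\nu')$. At time $s$, corresponding integrands differ by at most $KQe^{\gamma s}$ in $L^2$. So each of the two time integrals contributes at most $KQe^{\gamma t}/\gamma$. By It\^o's isometry, the stochastic integral contributes at most $KQe^{\gamma t}/\sqrt{2\gamma}$. This proves \eqref{eq:lip}. By \eqref{eq:m}, the map $Z\mapsto\Phi_a(Z,m_NZ)$ is then a $\frac12$-contraction, and its fixed point satisfies
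$\|Z^{N,a}-Z\|\le\frac12\|Z^{N,a}-Z\|+\|\Phi_a(Z,m_NZ)-Z\|$.
\end{proof}

For $N<\infty$, the components $(Y,X_1,\dots,X_N)$ of $Z^{N,a}$ solve \eqref{eq:X}--\eqref{eq:Y}. The other particles follow the herd without acting on it. For $N=\infty$, the pair $(Y,X_1)$ solves the mean-field system. These solutions are unique among adapted $L^2$-continuous processes, since the same contraction acts on these components alone.

Taking $Z=0$ in \eqref{eq:key} gives, for all $N\le\infty$ and all $a$,
\begin{equation}\label{eq:R}
\|Z^{N,a}\|\le R:=2\big(|y^0|+\|\xi_1\|_2+2KT+K\sqrt T\big).
\end{equation}

\section{The mean-field limit, uniformly in the control}\label{sec:mf}

\begin{lemma}\label{lem:iid}
For each $t$, the components $X_n(t)$ of $Z^{\infty,a}$ are i.i.d.\ conditionally on $W^c$.
\end{lemma}

\begin{proof}
Call $Z\in\bB$ \emph{symmetric} if $Y$ is $(\mathscr C_t)$-adapted and $X_n(t)=F_t(W^c,\xi_n,W_n)$ a.s., with Borel maps $F_t$ that do not depend on $n$. The triples $(W^c,\xi_n,W_n)$ have the same law, so such a representation passes to $L^2$ limits.

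If $Z$ is symmetric, then $(Y,m_\infty Z)$ is $(\mathscr C_t)$-adapted. So is the first component of $\Phi_a(Z,m_\infty Z)$, by the assumption on $u$. In the other components the integrands are $L^2$-continuous in time. The integrals are thus $L^2$ limits of left-point Riemann sums, which have the required form. Hence the Picard iterates of $0$ are symmetric, and so is their limit $Z^{\infty,a}$. The claim follows because the pairs $(\xi_n,W_n)$ are i.i.d.\ and independent of $W^c$.
\end{proof}

\begin{theorem}[Mean-field limit]\label{thm:mf}
Under Assumptions \ref{ass:dyn}, for every control $a$ and every $N\in\N$,
\[
\Delta(\Theta^{N,a},\Theta^{\infty,a})\le2Re^{\gamma T}\kappa_N .
\]
\end{theorem}

\begin{proof}
Let $Z=Z^{\infty,a}$. By Lemma \ref{lem:iid} we can apply Lemma \ref{lem:lln} conditionally on $W^c$:
\[
\E\big[\mW_1^2(m_NZ(t),m_\infty Z(t))\mid W^c\big]\le\kappa_N^2\,\E\big[|X_1(t)|^2\mid W^c\big].
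\]
Taking expectations and using \eqref{eq:R} gives $d_\gamma(m_NZ,m_\infty Z)\le R\kappa_N$. Since $Z=\Phi_a(Z,m_\infty Z)$, the bounds \eqref{eq:key} and \eqref{eq:lip} give
\begin{equation}\label{eq:chaos}
\|Z^{N,a}-Z\|\le2\|\Phi_a(Z,m_NZ)-\Phi_a(Z,m_\infty Z)\|\le\tfrac12\,d_\gamma(m_NZ,m_\infty Z).
\end{equation}
Now use \eqref{eq:m} and the triangle inequality through $(Y,m_NZ)$.
\end{proof}

\section{Convergence of the optimal control problems}\label{sec:oc}

\begin{ass}\label{ass:cost}
The function $\Psi_\rho\colon(\R^{d\times\ell})^M\times(\R^\ell)^M\to\R$ is continuous, and convex in its first argument. The functions $\Psi_\tau\colon[0,T]\times\bS\to\R$ and $\Psi_\varepsilon\colon\bS\to\R$ are uniformly continuous.
\end{ass}

The arguments of $\Psi_\rho$ in \eqref{eq:J} stay in a fixed compact set, and the maps in $\mG$ share a Lipschitz constant. So for every $\eta>0$ there is $r>0$ such that $\Psi_\varepsilon$ and all the functions
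\[
\theta\mapsto\Psi_\rho(v,g(\theta))+\Psi_\tau(t,\theta),\qquad v\in\mU^M,\ g\in\mG^M,\ t\le T,
\]
change by at most $\eta$ over distances at most $r$. The segment of convex combinations of $\theta$ and $\theta'$ can be cut into $\lceil D(\theta,\theta')/r\rceil$ pieces of length at most $r$. Therefore, for every control $a$,
\begin{equation}\label{eq:mod}
|J(a,\Theta)-J(a,\Theta')|\le(T+1)\,\eta\,\big(1+\Delta(\Theta,\Theta')/r\big).
\end{equation}
Taking $\Theta'\equiv\theta_0$ and using \eqref{eq:m} and \eqref{eq:R}, we see that $\mF_N(a)$ is bounded uniformly in $N$ and $a$.

We write $a_j\to a$ if, almost surely, $h_j\rightharpoonup h$ weakly in $L^1(0,T)$ and $g_j\to g$ pointwise on $\bS$. This is the almost sure convergence used in \cite{LS}, except that we ask less of $g_j$.

\begin{lemma}\label{lem:lsc}
Under Assumptions \ref{ass:dyn} and \ref{ass:cost}, if $N\le\infty$ is fixed and $a_j\to a$, then $\liminf_j\mF_N(a_j)\ge\mF_N(a)$.
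\end{lemma}

\begin{proof}
Let $Z=Z^{N,a}$ and $\Theta=\Theta^{N,a}$. All components of $\Phi_{a_j}(Z,m_NZ)-Z$ vanish except the first, which is
\[
e_j(t)=\int_0^t(h_j-h)\,g(\Theta)\,ds+\int_0^th_j\,(g_j-g)(\Theta)\,ds .
\]
Almost surely $e_j(t)\to0$ for every $t$, by weak convergence in the first integral and dominated convergence in the second. The $e_j$ vanish at $0$ and share a deterministic Lipschitz constant, so $\sup_t|e_j(t)|\to0$ a.s.\ and in $L^2$. By \eqref{eq:key} and \eqref{eq:m}, $\Delta(\Theta^{N,a_j},\Theta)\to0$. Consequently
\[
\mF_N(a_j)=J((h_j,g_j),\Theta)+o(1)=J((h_j,g),\Theta)+o(1).
\]
The first equality follows from \eqref{eq:mod}. The second follows from the uniform continuity of $\Psi_\rho$ on compact sets and dominated convergence.

For each sample point, $v\mapsto\int_0^T\Psi_\rho(v(t),g(\Theta(t)))\,dt$ is convex and $L^1$-continuous on the closed convex set of functions with values in the convex hull of $\mU^M$. It is therefore weakly lower semicontinuous there. It is also uniformly bounded, so Fatou's lemma gives $\liminf_jJ((h_j,g),\Theta)\ge J(a,\Theta)=\mF_N(a)$.
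\end{proof}

\begin{theorem}[$\Gamma$-convergence]\label{thm:main}
Under Assumptions \ref{ass:dyn} and \ref{ass:cost},
\begin{equation}\label{eq:unif}
\alpha_N:=\sup_a|\mF_N(a)-\mF(a)|\longrightarrow0,
\end{equation}
where the supremum is over all controls. Moreover, the following hold for any nonempty set $\mA$ of controls.

\smallskip
$(i)$ $\mF_N$ $\Gamma$-converges to $\mF$ on $\mA$. More precisely, $\liminf_N\mF_N(a_N)\ge\mF(a)$ whenever $a_N\to a$, and $\mF_N(a)\to\mF(a)$ for every $a$.

\smallskip
$(ii)$ $\inf_{\mA}\mF_N\to\inf_{\mA}\mF$. In particular, the minima converge whenever they exist.

\smallskip
$(iii)$ Suppose that $\mU$ is convex, that $\mG$ is sequentially compact for pointwise convergence, and that $\mA$ is the set of deterministic controls. Then all these infima are attained.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:mf} and \eqref{eq:mod}, $\limsup_N\alpha_N\le(T+1)\eta$ for every $\eta>0$. This proves \eqref{eq:unif}.

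$(i)$ Use $\mF_N(a_N)\ge\mF(a_N)-\alpha_N$ and Lemma \ref{lem:lsc} for $\mF=\mF_\infty$. The second assertion is contained in \eqref{eq:unif}.

$(ii)$ The two infima differ by at most $\alpha_N$.

$(iii)$ The $\mU^M$-valued functions form a closed, bounded and convex subset of $L^2(0,T)$, which is weakly sequentially compact. So a minimizing sequence has a subsequence converging in $\mA$. Its limit is a minimizer by Lemma \ref{lem:lsc}.
\end{proof}

The recovery sequences in $(i)$ are constant. Hence $(i)$ also holds when $\mG$ carries a stronger convergence, such as the one in \cite{LS}. This completes the proof of the main theorem.

\section{Counterexamples and a complement}\label{sec:compl}

In the examples and in Proposition \ref{prop:nomin} we take $d=M=\ell=T=1$ and $\mG=\{1\}$, so that $u=h$. All kernels, noise coefficients, costs and initial data vanish unless specified. We write $\bar\nu=\int x\,d\nu$, a $1$-Lipschitz function of $\nu\in\mP_1$.

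\subsection{Adaptedness and existence of minima}

\begin{example}[Controls not adapted to the common noise]\label{ex:adapted}
Let $\mU=[-1,1]$, $K_1(z)=z$ and $\Psi_\varepsilon(y,\nu)=-\iint|x-x'|\,d\nu\,d\nu$. All members of the herd coincide, so $\mF_N\equiv0$ for finite $N$. Suppose that $h$ were allowed to be an $\mathscr F_0$-measurable fair sign, constant in time. Then $X_1(1)=h/e$ is independent of $W^c$, and $\mF(h)=-1/e$. Both $(i)$ and $(ii)$ of Theorem \ref{thm:main} would fail.
\end{example}

\begin{example}[A nonconvex control set]\label{ex:convex}
In \cite{LS} the set $\mU$ is only assumed compact. Let $\mU=\{-1,1\}$ and $\Psi_\tau=|y|$. Rapid switching makes the cost arbitrarily small. Zero cost would force $Y\equiv0$, hence $h=0$, which is not allowed.
\end{example}

With common noise, convexity does not restore existence. The symmetry argument below is the one used for Tanaka's equation. For other control problems linked to equations without strong solutions, see \cite[Section 5.1]{WZ} and \cite{CR}.

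\begin{prop}\label{prop:nomin}
There are data satisfying Assumptions \ref{ass:dyn} and \ref{ass:cost}, with $\mU=[-1,1]$ and $\mG=\{1\}$, for which no $\mF_N$, $N\le\infty$, attains its infimum over all controls.
\end{prop}

\begin{proof}
Let $t_k=2^{-k}$ for $k\ge0$, and $I_k=(t_k,t_{k-1})$ for $k\ge1$. Let $\lambda(t)$ be the distance from $t$ to $\{t_k:k\ge0\}$, and let $\chi(t)=t\sin(2\pi\log_2t)$, with $\chi(0)=0$. On each $I_k$ we have $\lambda>0$, while $\chi$ is first positive and then negative. With $\pm$ denoting positive and negative parts, take
\[
\sigma^c=\chi^-(t)\,y,\qquad
\Psi_\tau=\big||y|-\lambda(t)\big|+\chi^+(t)\,(\tanh y\,\tanh\bar\nu)^- .
\]
For all $N\le\infty$ we have $Y=\int h\,dt$ and $\mu^N=\delta_X$, where $X=\int\chi^-Y\,dW^c$. Note that $X=X(t_k)$ on the part of $I_k$ where $\chi>0$.

Fix $j$. Take $h=0$ up to time $t_j$. Then, successively for $k=j,\dots,1$, take $h=\lambda'$ on $I_k$ if $X(t_k)\ge0$, and $h=-\lambda'$ otherwise. This control costs $\int_0^{t_j}\lambda\,dt$, so the infimum is $0$.

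Suppose that a control has cost $0$. By continuity of the paths, almost surely $Y=\epsilon_k\lambda$ on each $I_k$, with signs $\epsilon_k$ such that $\epsilon_kX(t_k)\ge0$. By L\'evy's characterization, $B=\int\sgn(Y)\,dW^c$ is a Brownian motion, and $X=\int\chi^-\lambda\,dB$. So $X(t_k)$ is a nondegenerate Gaussian variable, and $\epsilon_k=\sgn X(t_k)$ a.s. Thus $X$ and the $\epsilon_k$ are odd functions of $B$, whereas
\[
W^c(t)=\sum_{k\ge1}\epsilon_k\big(B(t\wedge t_{k-1})-B(t\wedge t_k)\big)
\]
is an even one. Hence $(W^c,X(1))$ and $(W^c,-X(1))$ have the same law. But $X(1)$ is a function of $W^c$, because the control is adapted to $W^c$. So $X(1)=0$ a.s., although its variance is positive.
\end{proof}

\subsection{Higher moments and rates}

The auxiliary result \cite[Theorem 4.1]{LS} also treats higher moments and suprema in time, with a maximum over the particles inside the expectation. In that form its rate is false (Example \ref{ex:max}), and we do not address the corresponding assertion without a rate. With the maximum outside the expectation, both assertions follow from our contraction.

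\begin{prop}\label{prop:rates}
Under Assumptions \ref{ass:dyn}, let $\xi_1\in L^p$ with $p\ge2$, let $1\le q\le p$, and fix a control. Then
\[
E_N:=\max_{n\le N}\E\sup_t|X^N_n-X^\infty_n|^q+\E\sup_t|Y^N-Y^\infty|^q+\sup_t\E\,\mW_q^q(\mu^N,\mu^\infty)\longrightarrow0 .
\]
If the numbers $\tau_N\ge N^{-1/2}$ satisfy $\E\,\mW_q^q(\nu_N,\nu)\le\tau_NM_p(\nu)^q$ for all $\nu\in\mP_p$, then $E_N\le C\tau_N$, with $C$ independent of $N$.
\end{prop}

For $q<p$, explicit sequences $\tau_N$ are given in \cite[Theorem 1]{FG}. They are the rates used in \cite{LS}.

\begin{proof}
For $2\le r\le p$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\Big\|\sup_{s\le t}\Big|\int_0^sG\,dB_n\Big|\Big\|_r\le c_r\Big(\int_0^t\|G(s)\|_r^2\,ds\Big)^{1/2}.
\]
Use this in place of It\^o's isometry and enlarge $\gamma$. Then Lemma \ref{lem:contr} and \eqref{eq:chaos} hold for processes with continuous paths, with $\|\sup_{s\le t}|\cdot|\|_r$ in the norm of $\bB$ and $\|\cdot\|_r$ in $d_\gamma$. By uniqueness the fixed points are unchanged. Taking $r=p$ gives $\sup_t|X_1^\infty|\in L^p$.

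Now take $r=\max(q,2)$ and put $\hat\mu^N=m_NZ^{\infty,a}$. From \eqref{eq:chaos} and $\mW_q^q(\mu^N,\hat\mu^N)\le\frac1N\sum_{n\le N}|X_n^N-X_n^\infty|^q$ we obtain
\[
E_N\le C\sup_t\Big(\|\mW_1(\hat\mu^N,\mu^\infty)\|_r^q+\|\mW_q(\hat\mu^N,\mu^\infty)\|_q^q\Big).
\]
Conditioning on $W^c$ bounds the second term by $C\tau_N$. If $q\ge2$, the first term is at most the second. If $q<2$, note that $\mW_1(\nu_N,\nu)$ is $\frac1N$-Lipschitz in each sample, so its variance is at most $M_2(\nu)^2/N$ by the Efron--Stein inequality. Hence $\|\mW_1(\nu_N,\nu)\|_2\le(\tau_N^{1/q}+N^{-1/2})M_p(\nu)$. Conditioning on $W^c$ again bounds the first term by $C\tau_N$.

To prove $E_N\to0$ it suffices to take $q=p$. For fixed $t$, the strong law of large numbers, applied conditionally on $W^c$, gives almost sure weak convergence of $\hat\mu^N$ to $\mu^\infty$ and convergence of the $p$-th moments. Thus $\mW_p^p(\hat\mu^N,\mu^\infty)\to0$ a.s. These variables are bounded by $2^p\big(\frac1N\sum_{n\le N}|X_n^\infty|^p+M_p(\mu^\infty)^p\big)$, so they are uniformly integrable and converge in mean. The convergence is uniform in $t$, because the increments of $t\mapsto\|\mW_p(\hat\mu^N(t),\mu^\infty(t))\|_p$ are at most $2\|X_1^\infty(t)-X_1^\infty(s)\|_p$.
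\end{proof}

\begin{example}[The maximum inside the expectation]\label{ex:max}
Let $h=0$ and $\sigma^i=\bar\nu$, and let the $\xi_n$ be standard Gaussian. Then $X_n^\infty\equiv\xi_n$. Denote averages over $n\le N$ by bars. The empirical mean $A$ of the herd solves $dA=A\,d\bar W$ with $A(0)=\bar\xi$. So $\E|A(t)|=\sqrt{2/(\pi N)}$, and $A$ is independent of $(W_n-\bar W)_{n\le N}$.

Put $V_n=X_n^N(1)-X_n^\infty(1)=\int_0^1A\,dW_n$. Given $A$, the vector $(V_n-\bar V)_n$ has the law of $\|A\|_{L^2(0,1)}(G_n-\bar G)_n$, where the $G_n$ are independent standard Gaussian variables. Therefore
\[
2\,\E\max_{n\le N}|V_n|\ge\E\|A\|_{L^2(0,1)}\;\E\max_{n\le N}G_n\ge c\sqrt{\frac{\log N}{N}}
\]
for some $c>0$. The bound stated in \cite[Theorem 4.1]{LS} for $d=q=1$ and $p>2$ is $O(N^{-1/2})$.
\end{example}

\end{document}
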